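# MESOSCOPIC ACTIVATION FUNCTIONS IN EXCITATORY NEURAL FIELDS: SHARP NOISE THRESHOLDS FOR INTEGRATE-AND-FIRE CELLS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The neural field equations of Qin and Sheremet are closed by an activation function, which expresses the firing rate through the mean sodium current and is read off the equilibria of a noisy cell population. We determine when such a function exists. The cells are one-variable integrate-and-fire units with white noise, frozen inactivation and arbitrary constant input. Let $\kappa$ be the squared distance from reset to threshold, divided by the variance of the passive membrane. The mean sodium current determines the equilibrium rate for every increasing sodium curve if and only if $\kappa\le 8$. For the mean potential the condition is $\kappa\le 12$, and adding the variance as a second state variable does not relax it. At least of order $\kappa^{1/4}$ moments are needed to determine the rate for every sodium curve. For the reflected linear model from which Qin and Sheremet obtain their activation function, the exact threshold is $6$. Beyond their thresholds, the linear models have exactly one fold, and over a wide range of rates no activation function does asymptotically better than a constant. The sufficiency of $8$ and $12$ follows from sharp inequalities between the spread of an arbitrary density on an interval and the concave majorants of its quantile profile.

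## 1. INTRODUCTION

Mesoscopic models of the cortex are usually assembled from two parts: balance equations for population averages, and a rule that converts these averages into a firing rate. In a large family of models, the rule gives the rate as an increasing function of the mean membrane potential [e.g., Freeman, 1975, Amari, 1977, Jansen and Rit, 1995].

Qin and Sheremet [2022], hereafter QS, argue that the mean sodium current $J$ is the more natural variable. They derive equations for $J$ and for an excitability $H$, and close them with

$$N(J)=A\left(\frac1{J_c-J}-\frac1{J_c}\right).\tag{1}$$

Formula (1) is a fit to the equilibria of a Fokker-Planck equation, so one might hope to improve the model by using the exact curve, or a more realistic cell. This presupposes that the equilibria lie on the graph of a function. They need not: stronger input pushes cells toward the threshold, but it also resets them more often.

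A note on terminology. An "observable" $\psi$ is a function of the state of one cell, and $\langle\psi\rangle$ is its equilibrium average. We say that $\psi$ "has an activation function" if, for a given cell type and noise level, any two constant inputs with the same $\langle\psi\rangle$ give the same firing rate. The function may have any shape and may depend on the cell type. "Increasing" means nondecreasing and not constant.

The competition between input and reset is well known. Holt and Koch [1997] observed that spiking clamps the mean potential, and the reset correction to this mean is standard in mean-field theory [e.g., Brunel and Wang, 2001]. Hansel and van Vreeswijk [2002] and Miller and Troyer [2002] showed how noise produces an approximate power law between mean potential and rate over a limited range. Reductions of the Fokker-Planck equation [e.g., Augustin et al., 2017, Pietras et al., 2020] let their coefficients depend on the input. So does the relation between the rate and the moments of the potential found by Vinci et al. [2025]. The closest rigorous work is that of Cáceres et al. [2011], who study equilibria of linear cells through an integral of Laplace type (see also Brunel and Hakim, 1999), and prove uniqueness for inhibitory or sufficiently weak coupling. We know of no earlier necessary and sufficient condition for the existence of an activation function, even for the linear cell.

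This study gives such conditions, valid for all increasing sodium curves at once. We start from the same Laplace representation. The new step is to show that a sodium current of any shape enters the problem only through a concave function, which reduces the question to sharp inequalities for densities on an interval.

The thresholds $8$ and $12$ are derived in section 2. Section 3 describes what fails beyond them, and treats the reflected model of QS. The results are discussed in section 4.

## 2. DERIVATION OF THE NOISE THRESHOLDS

2.1. **Microscopic dynamics.** We make the following assumptions about a cell outside its action potentials.

*i) The intrinsic currents are a linear leak and a sodium current.* The sodium current is a nondecreasing function of the potential, as in equation (2) of QS. The inactivation variable is frozen; it is also absent from their derivation of (1).

*ii) The input is a constant plus white noise.* The constant may take any real value. The diffusion coefficient $D$ is fixed.

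*iii) Action potentials are instantaneous.* On reaching the threshold, the potential drops by $\Delta$.

If $c>0$ is the leak rate, the passive membrane has variance $\sigma_u^2=D/c$. We set

$$\kappa=\Delta^2/\sigma_u^2=c\Delta^2/D .$$

Measuring the potential from the reset value in units of $\Delta$, and time in units of $\Delta^2/D$, gives

$$du=(f-\ell(u))\,dt+\sqrt2\,dW,\qquad \ell(u)=\kappa u-m(u),\tag{2}$$

with threshold $1$ and reset $0$. The "sodium curve" $m$ is any smooth nondecreasing function from $(-\infty,1]$ to $[0,\infty)$. Observables are smooth and have at most polynomial growth.

The equilibrium density $P$ and the firing rate $N$ satisfy

$$(f-\ell)P-P'=N\mathbf 1_{(0,1)},\qquad P(1)=0,\qquad \int_{-\infty}^1P=1.\tag{3}$$

2.2. **Scaling up: equilibrium averages.** Let $V'=\ell$. The solution of (3) is

$$P(u)=N\int_{\max(u,0)}^1e^{-f(y-u)+V(y)-V(u)}dy .$$

Substitute $u=y-s$, with $0\le y\le1$ and $s\ge0$, and define

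$$Z(s)=\int_0^1e^{V(y)-V(y-s)}dy,\qquad \rho_s(y)=\frac{e^{V(y)-V(y-s)}}{Z(s)},\qquad \varphi(s)=\int_0^1\psi(y-s)\rho_s(y)\,dy .$$

None of these depends on the input, and

$$\frac1N=\int_0^\infty e^{-fs}Z\,ds,\qquad \langle\psi\rangle=N\int_0^\infty e^{-fs}Z\varphi\,ds.\tag{4}$$

Since $Z(s)\le e^{\kappa s-\kappa s^2/2}$, the integrals are analytic in $f\in\mathbb R$. Regard $Ne^{-fs}Z(s)\,ds$ as a probability law for $s$. Then

$$\frac{dN}{df}=N\,\mathbb E_f s>0,\qquad \frac{d\langle\psi\rangle}{df}=-\operatorname{Cov}_f(s,\varphi(s)).\tag{5}$$

Thus $\psi$ has an activation function exactly when $f\mapsto\langle\psi\rangle$ is injective. Taylor expansion at $s=0$, where $Z=1$, gives

$$N=f+O(1),\qquad \langle\psi\rangle=\int_0^1\psi+\frac{\varphi'(0)}f+O(f^{-2})\qquad(f\to+\infty).\tag{6}$$

Now let $\psi$ be increasing. Then $\varphi(s)\le\psi(1-s)$, and $\psi(-\infty)<\varphi(0)=\int_0^1\psi$. In particular, $\varphi$ is not constant. As $f\to-\infty$ the law of $s$ escapes to infinity, so eventually $\langle\psi\rangle<\varphi(0)$. This yields two tests for increasing observables.

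*Existence test.* If $\varphi'\le0$ everywhere, then $d\langle\psi\rangle/df>0$ by (5). An activation function exists and is strictly increasing.

*Failure test.* If $\varphi'(0)>0$, then $\langle\psi\rangle$ starts below its limit $\varphi(0)$ and, by (6), approaches it from above. No activation function exists.

2.3. **The role of the sodium current.** Fix $s$. Let $F$ be the distribution function of $\rho_s$, and put $g(p,p')=\min(p,p')-pp'$. Hoeffding's identity [see Lehmann, 1966] states that, for smooth $A$ and $B$,

$$\operatorname{Cov}_{\rho_s}(A,B)=\int_0^1\!\!\int_0^1 g(F(y),F(y'))A'(y)B'(y')\,dy\,dy' .$$

Differentiating the definition of $\varphi$ gives

$$\varphi'(s)=\operatorname{Cov}_{\rho_s}\big(\psi(y-s),\ell(y-s)\big)-\int_0^1\psi'(y-s)\rho_s(y)\,dy .$$

Since $\ell'=\kappa-m'$, it follows that

$$\varphi'(s)=\int_0^1\psi'(y-s)\,\big[\kappa T(F(y))-R(F(y))\big]\,dy,\tag{7}$$

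where, for $p=F(y)$,

$$T(p)=\int_0^1g(p,F(y'))\,dy',\qquad R(p)=\rho_s(y)+\int_0^1g(p,F(y'))\,m'(y'-s)\,dy'.\tag{8}$$

Call $I(p)=\rho_s(F^{-1}(p))$ the "profile" of the density. Because $m'\ge0$, we have $R\ge I$.

The first term of $R$ has derivative

$$I'(p)=(\log\rho_s)'(y)=\kappa s-m(y)+m(y-s).$$

Because $\partial_pg=\mathbf 1_{p<p'}-p'$, the second term has derivative $\text{const}-m(y-s)$. The shifted terms cancel, leaving

$$R'(p)=\text{const}-m(F^{-1}(p)).$$

Therefore *$R$ is a concave majorant of the profile*. This holds even though $\rho_s$ need not be log-concave or unimodal. No further property of the sodium curve will be needed.

2.4. **Inequalities for densities on an interval.** Consider a positive continuous density on an interval of length $L$, with mean $\mu$ and profile $I$. Its quantile function has derivative $q=1/I$. Define $T$ as in (8), integrating over the interval. A change of variables and Hoeffding's identity give

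$$\int_0^1q=L,\qquad T(p)=\int_0^1g(p,p')q(p')\,dp',\qquad \operatorname{Var}=\int_0^1Tq\,dp .\tag{9}$$

Conversely, every positive continuous $I$ defines a density up to translation. The density is log-concave when $I$ is concave [Bobkov, 1996]. It is a truncated exponential, possibly uniform, when $I$ is affine. Both facts follow from $I'=(\log\rho)'$.

The following elementary bounds are proved in appendix A:

$$\text{truncated exponentials:}\qquad 4p(1-p)\le LI(p),\qquad 8T(p)\le L^2I(p);\tag{10}$$

$$\text{log-concave densities:}\qquad 8T(p)\le L,\qquad 12\operatorname{Var}\le L^2.\tag{11}$$

We extend them to densities of arbitrary shape.

**Lemma.** *Let $I$ be the profile of a positive continuous density on $[0,1]$, and let $R\ge I$ be continuous and concave. For $p=F(y)\in(0,1)$,*

$$4p(1-p)\le R(p),\qquad 8T(p)\le R(p),\qquad T(p)\le(1-y)R(p).\tag{12}$$

*Moreover,*

$$12\int_0^1T(F(y))\,dy\le\int_0^1R(F(y))\,dy.\tag{13}$$

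*Proof.* We use repeatedly that $0\le g(p,p')\le p(1-p)$.

Fix $p$, and let $R_1\ge R$ be an affine function with $R_1(p)=R(p)$. It is the profile of a truncated exponential on an interval of length $L_1=\int 1/R_1\le1$. The first bound in (10) gives $4p(1-p)\le L_1R(p)\le R(p)$.

The function $q-1/R_1$ is nonnegative and has integral $1-L_1$. By (9) and (10),

$$T(p)\le\frac{L_1^2}8R(p)+(1-L_1)\,p(1-p)\le\frac{L_1^2+2L_1(1-L_1)}8R(p)\le\frac{R(p)}8 .$$

For $p'\ge p$, concavity and $R(0)\ge0$ imply $R(p')\le R(p)p'/p\le R(p)/p$. Hence

$$1-y=\int_p^1q\ge\frac{p(1-p)}{R(p)}\ge\frac{T(p)}{R(p)} .$$

This proves (12).

For (13), write $q=1/R+e$ with $e\ge0$, and set

$$L=\int_0^1\frac{dp}R,\qquad \eta=\int_0^1e=1-L,\qquad B=\int_0^1Re .$$

The left side of (13) is $12\operatorname{Var}$, and the right side is $\int Rq=1+B$.

Let $T_R$ and $\operatorname{Var}_R$ belong to the log-concave density with profile $R$. Its interval has length $L$, and rescaling it to unit length turns $R$ into $LR$ and $T_R$ into $T_R/L$. Applying (11) and (12) to this density gives

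$$12\operatorname{Var}_R\le L^2,\qquad 8T_R\le\min(L,\,L^2R),\qquad 4p(1-p)\le\min(1,\,LR).$$

Consequently,

$$24T_R\le 2L+L^2R,\qquad 12\int_0^1g(p,p')e(p')\,dp'\le12\eta\, p(1-p)\le\eta\,(1+2LR).$$

Expanding the quadratic form (9),

$$\begin{aligned}12\operatorname{Var}&=12\operatorname{Var}_R+24\int eT_R+12\iint g\,e\,e\\&\le L^2+(2L\eta+L^2B)+(\eta^2+2L\eta B)\\&=1+(1-\eta^2)B\le1+B .\qquad\square\end{aligned}$$

2.5. **Summary of the thresholds.** Let $\psi$ be increasing, and insert the lemma into (7). The existence test succeeds in three cases.

- If $\kappa\le8$, the bracket in (7) is nonpositive everywhere.
- If $\kappa\le12$ and $\psi(u)=u$, the integral is nonpositive by (13).
- If $\psi$ is constant on $u\le1-1/\kappa$, only points $y\ge1-1/\kappa$ contribute. There the bracket is nonpositive by the last bound in (12).

For the converse, take $s=0$, so that $\rho_s$ is uniform. With $m=0$, equation (7) reads

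$$\varphi'(0)=\int_0^1\psi'(y)\left[\frac\kappa2\,y(1-y)-1\right]dy.\tag{14}$$

For $\psi=u$ this is $\kappa/12-1$, so the failure test applies when $\kappa>12$.

For the Boltzmann curve $\psi_\beta=(1+e^{-\beta(u-1/2)})^{-1}$, expression (14) tends to $\kappa/8-1$ as $\beta\to\infty$. Given $\kappa>8$, fix $\beta$ for which it is positive, and take $m=\delta\psi_\beta$. This changes $\varphi'(0)$ by $O(\delta)$. For small $\delta>0$, the observable $\psi_\beta$ has no activation function, and neither does $m$ itself.

Finally, for $\kappa>8$ the bracket in (14) is positive on $(w_0,1-w_0)$, where $w_0=\frac12(1-\sqrt{1-8/\kappa})$. For $m=0$, every increasing observable whose derivative is supported there fails. We have proved the following.

**Theorem 1.** *Consider the cells (2).*

*(a) The mean sodium current $\langle m\rangle$ has an activation function for every nonconstant sodium curve if and only if $\kappa\le8$. In that range, every increasing observable has one, for every sodium curve.*

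*(b) The mean potential has an activation function for every sodium curve if and only if $\kappa\le12$. For $\kappa>12$, the linear cell $m=0$ has none.*

*(c) For every $\kappa$ and every sodium curve, each increasing observable that is constant on $u\le1-w$ has an activation function if $w=1/\kappa$. For $\kappa>8$, this statement is false for every $w>w_0=2/\kappa+O(\kappa^{-2})$.*

## 3. EQUILIBRIUM STATES BEYOND THE THRESHOLDS

3.1. **Additional state variables.** A natural repair is to supplement the mean potential with higher moments. To test it, we use the Gauss-Lobatto rule for the weight $y(1-y)$, whose endpoint weights are explicit [Gautschi, 2000]. For each $n\ge0$, there are $y_1,\dots,y_n\in(0,1)$ and $w_1,\dots,w_n>0$ such that

$$\int_0^1y(1-y)r(y)\,dy=\frac{r(0)+r(1)}{\kappa_n}+\sum_{i=1}^nw_ir(y_i),\qquad \kappa_n=12\binom{n+4}4,\tag{15}$$

for every polynomial $r$ of degree at most $2n+1$.

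Let $\psi$ be a polynomial of degree at most $2n+2$. The function $v(y)=\int_0^1g(y,y')\psi'(y')\,dy'$ solves $-v''=\psi'$ and vanishes at $0$ and $1$. Thus $v=y(1-y)r$ with $\deg r\le2n+1$. The map $\psi'\mapsto r$ is a bijection of the polynomials of degree at most $2n+1$. Also,

$$\psi(1)-\psi(0)=v'(0)-v'(1)=r(0)+r(1).$$

Equation (7) at $s=0$ therefore becomes

$$\varphi'(0)=\int_0^1(\kappa-m')\,y(1-y)\,r\,dy-r(0)-r(1).\tag{16}$$

Suppose that $\kappa>\kappa_n$. By (15), expression (16) vanishes for all these $r$ when $m'(y)\,dy$ is replaced by the positive measure

$$(\kappa-\kappa_n)\,dy+\kappa_n\sum_i\frac{w_i}{y_i(1-y_i)}\,\delta_{y_i}.$$

Replace the atoms by narrow smooth bumps. The small resulting error in (16) can be removed by adding a small polynomial of degree at most $2n+1$, because the Gram matrix for the weight $y(1-y)$ is invertible. The term $\kappa-\kappa_n$ keeps the result positive.

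Adding a further small polynomial, we can prescribe the values $\varphi'(0)=a_i$ for $\psi=u^i$, $i=1,\dots,2n+2$. This works for all vectors $a$ in a small closed ball about $0$, and $m'$ depends affinely on $a$. Extend the function $m'$ for $a=0$ to a smooth, positive, integrable function on $(-\infty,1]$, and extend the added polynomials with a fixed cutoff. After shrinking the ball, $m_a(u)=\int_{-\infty}^um'_a$ is a sodium curve for every $a$ in it.

Fix $\Lambda>1$, and define

$$\Phi_i(a)=\frac{f}{1-1/\Lambda}\left(\langle u^i\rangle_f-\langle u^i\rangle_{\Lambda f}\right),$$

where the subscript denotes the input. Expansion (6) is uniform over this compact family, so $\Phi(a)=a+O(1/f)$. For large $f$, the continuous map $a\mapsto a-\Phi(a)$ sends the ball into itself. Brouwer's theorem gives a zero of $\Phi$. By (6), the ratio of the two firing rates tends to $\Lambda$ as $f\to\infty$, and $\Lambda$ is arbitrary.

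**Theorem 2.** *Let $\kappa>12\binom{n+4}4$. For every prescribed factor, there are a sodium curve and two inputs whose equilibria have identical first $2n+2$ moments of the potential, while their firing rates differ by more than that factor.*

The case $n=0$, together with Theorem 1(b), shows that the threshold for the pair (mean, variance) is exactly $12$. In general, determining the rate for every sodium curve requires at least $2(2\kappa)^{1/4}-O(1)$ consecutive moments.

3.2. **The fold of the linear cell.** Let $m=0$ and $\kappa>12$. Equation (2) is then equation (20) of QS, with $u$ in the role of their current variable, so we write $J=\langle u\rangle$. Integrating (3) gives their equilibrium balance,

$$f=\kappa J+N.\tag{17}$$

Here $\rho_s(y)\propto e^{\kappa sy}$. With the Langevin function $\mathcal L(b)=\coth b-1/b$,

$$\varphi(s)=\tfrac12+\tfrac12\mathcal L(\kappa s/2)-s .$$

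On $[0,\infty)$, $\mathcal L$ is bounded, increasing and strictly concave, and $\mathcal L'(0)=1/3$. Hence $\varphi$ rises from $1/2$ to a single maximum and then decreases.

We now use Laguerre's rule: the number of real zeros of $\int e^{-fs}k(s)\,ds$, counted with multiplicity, is at most the number of sign changes of $k\not\equiv0$ [Pólya and Szegő, 1976, part V]. Apply it to $k=Z\cdot(\varphi-J_0)$. The function $J(f)$ takes each value $J_0>1/2$ at most twice, and each value $J_0\le1/2$ at most once.

By the failure test, $J$ attains a maximum $J_*>1/2$ at some $f_*$. Every value in $(1/2,J_*)$ is taken on both sides of $f_*$, and $J_*$ is a double value at $f_*$. There can therefore be no other critical point. So $J'>0$ for $f<f_*$, and $J'<0$ for $f>f_*$.

Put $N_*=N(f_*)$. Every equilibrium with rate $N_{\max}>N_*$ shares its value of $J$ with one whose rate is below $N_*$. Thus every function $\mathcal N$ satisfies

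$$\sup_{f:\,N(f)\le N_{\max}}|\mathcal N(J(f))-N(f)|\ \ge\ \tfrac12(N_{\max}-N_*).\tag{18}$$

For comparison, the constant function $N_{\max}/2$ has error $N_{\max}/2$.

To locate the fold at weak noise, put $z=(\kappa-f)/\sqrt\kappa$ and

$$K_i=\int_0^\infty t^{\,i-1}e^{zt-t^2/2}\big(1-e^{-\sqrt\kappa\,t}\big)\,dt,\qquad i=0,1.$$

Equations (4) and (5) give $N=\kappa/K_0$ and $dN/df=\sqrt\kappa\,K_1/K_0^2$.

Let $\kappa\to\infty$, with $z>0$ and $\frac12\log\kappa\le z^2\le2\log\kappa$. The range $t\le1$ contributes at most $e^z(1+\log\kappa)$ to either integral, which is negligible. Laplace's method gives, uniformly,

$$K_1\sim\sqrt{2\pi}\,e^{z^2/2},\qquad K_0\sim K_1/z,\qquad dN/df=\kappa^{1/2+o(1)}e^{-z^2/2}.$$

By (17), the fold is the unique solution of $dN/df=1$. It therefore has $z^2\sim\log\kappa$, and there $N_*=\sqrt\kappa\,K_0/K_1\sim\sqrt{\kappa/\log\kappa}$. The unit of rate is $c/\kappa$.

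**Theorem 3.** *For the linear cell with $\kappa>12$, the equilibrium curve in the $(J,N)$ plane has exactly one fold, and every proposed activation function obeys (18). In physical units, the rate at the fold is $(1+o(1))\,c/\sqrt{\kappa\log\kappa}$ as $\kappa\to\infty$.*

3.3. **Equilibrium states of the field.** The fold also changes the predictions for a coupled field of linear cells. In QS, a homogeneous equilibrium has

$$f=\epsilon H(N+Q),\qquad H=1-\tau_hN,\tag{19}$$

with connection strength $\epsilon>0$, external input $Q\ge0$ and recovery time $\tau_h>0$. In our units, $\epsilon\le1$ means that a spike delivers no more to the field than its reset removes.

Combining (17) and (19) gives

$$\kappa J+N-\epsilon(1-\tau_hN)(N+Q)=0 .$$

For $\epsilon\le1$, the left side is strictly increasing in $J$ and nondecreasing in $N\ge0$. With any nonnegative, nondecreasing activation function, there is at most one solution. For $\kappa\le12$, this applies to the exact activation function.

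For $\kappa>12$, choose $f_0>f_*$. Then $N'(f_0)=1-\kappa J'(f_0)>1$. Take

$$1/N'(f_0)<\epsilon<1,\qquad Q=f_0/\epsilon-N(f_0).$$

This $Q$ is positive, by (17) and $J(f_0)>1/2$. The function $f-\epsilon(N(f)+Q)$ vanishes at $f_0$ with negative slope, and tends to $\pm\infty$ as $f\to\pm\infty$. It therefore changes sign at least three times. These sign changes persist in (19), with $H>0$, for small $\tau_h>0$.

**Corollary.** *A field of linear cells obeying (19) has at most one homogeneous equilibrium for all $0<\epsilon\le1$, $Q\ge0$ and $\tau_h>0$ if and only if $\kappa\le12$. For $\kappa>12$, some such fields have at least three, and no nonnegative, nondecreasing activation function reproduces this.*

3.4. **The reflected model.** To obtain (1), QS normalize their density on $[0,j_c]$, where $j_c$ is the threshold current. With constant flux, this amounts to reflecting and reinjecting cells at $0$. We take the sign of the drift from their equation (20), and scale as before, so that $\kappa=c_Lj_c^2/D$ in their notation. We also allow a nonlinear decay term $\ell$, smooth on $[0,1]$, with $0\le\ell'\le\kappa$.

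Denote the scaled current by $x$, and let $J=\langle x\rangle$. Formulas (4)–(6) remain valid with $0<s<1$, $b=1-s$, and

$$Z(s)=\int_0^be^{V(x+s)-V(x)}dx,\qquad \rho_s(x)=\frac{e^{V(x+s)-V(x)}}{Z(s)},\qquad\varphi(s)=\int_0^bx\rho_s\,dx .$$

Here $\varphi(0)=1/2$ and $\varphi(1-)=0$, and $J\to0$ as $f\to-\infty$. Both tests therefore still apply. Differentiating, and using that $\kappa x-\ell(x+s)$ is nondecreasing,

$$\varphi'=\operatorname{Cov}_{\rho_s}(x,\ell(x+s))-\rho_s(b)(b-\varphi)\le\kappa\operatorname{Var}_{\rho_s}x-\rho_s(b)(b-\varphi).\tag{20}$$

Since $\ell'\ge0$, the density $\rho_s$ is nondecreasing. By Khinchine's representation [Feller, 1971, section V.9], $b-x$ is a mixture of uniform variables on $[0,\xi]$, with random $\xi\in(0,b]$. Thus

$$12\operatorname{Var}_{\rho_s}x=4\,\mathbb E\xi^2-3(\mathbb E\xi)^2,\qquad 2\rho_s(b)(b-\varphi)=\mathbb E\xi\;\mathbb E\xi^{-1}.$$

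Let $\xi'$ be an independent copy of $\xi$, and let $r\le1$ be the ratio of the smaller to the larger. Since both are at most $1$,

$$2\xi^2+2\xi'^2-3\xi\xi'\le2-3r+2r^2\le\tfrac12\left(r+r^{-1}\right).$$

The last gap equals $(1-r)(1-3r+4r^2)/(2r)\ge0$. Taking expectations gives $6\operatorname{Var}_{\rho_s}x\le\rho_s(b)(b-\varphi)$. By (20), the existence test succeeds for $\kappa\le6$.

For the linear decay $\ell=\kappa x$, put $w=\kappa s(1-s)/2$. Then

$$\varphi=\tfrac12(1-s)\big(1+\mathcal L(w)\big),\qquad 2\varphi'=-1-\mathcal L(w)+\tfrac\kappa2(1-s)(1-2s)\,\mathcal L'(w).$$

The last expression decreases strictly from $\kappa/6-1$ on $[0,\frac12]$, and is negative on $[\frac12,1]$. For $\kappa>6$, $\varphi$ therefore has a single maximum, and the argument of section 3.2 gives one fold and the bound (18).

Finally,

$$\varphi=\frac12-\frac{6-\kappa}{12}\,s-\frac\kappa6\,s^2+O(s^3).$$

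As $f\to\infty$, we have $N\sim f$, $\mathbb E_fs\sim1/f$ and $\mathbb E_fs^2\sim2/f^2$. These relations determine the singularity of the activation function.

**Theorem 4.** *In the reflected model, $J$ has an activation function for every decay term with $0\le\ell'\le\kappa$ if and only if $\kappa\le6$. For the linear decay used by QS, the following hold.*

*(a) If $c_Lj_c^2<6D$, the exact activation function has a simple pole as in (1), with*

$$J_c=\frac{j_c}2,\qquad A=\frac D{2j_c}-\frac{c_Lj_c}{12}.$$

*(b) If $c_Lj_c^2=6D$, it diverges as $(j_c/2-J)^{-1/2}$.*

*(c) If $c_Lj_c^2>6D$, it does not exist. The equilibrium curve has exactly one fold, and (18) holds.*

## 4. DISCUSSION

For the cells considered here, replacing the firing rate by a function of a mean subthreshold variable is an assumption about noise. Over all sodium curves, it is guaranteed for the mean sodium current exactly when $\sigma_u\ge\Delta/\sqrt8$. For the mean potential, the exact condition is $\sigma_u\ge\Delta/\sqrt{12}$: the passive fluctuations must be at least as wide as a uniform distribution between reset and threshold. For a gap of 10 mV, the two values are about 3.5 mV and 2.9 mV.

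These thresholds limit how far the closure of QS can be improved. In their reflected model, no better fit than (1) can overcome the bound (18) once $c_Lj_c^2>6D$. Letting the rate depend on $H$ as well can restore exactness at equilibrium, since (19) encodes $N$ in $H$. Past the fold, however, $J$ and $H$ both fall while $N$ rises, so such a closure cannot be nondecreasing in both variables.

Theorem 1(c) offers a different repair. An increasing observable that varies only within $\sigma_u^2/\Delta$ of the threshold works for every sodium curve. At weak noise, this width is optimal up to a factor $2+o(1)$.

The constants $8$ and $12$ are worst-case values over all sodium curves and all inputs. A particular cell may do better, and the examples in Theorem 2 use strong input. Theorem 3 shows that the failure is nevertheless not confined to high rates, since the rate at the fold tends to zero with the noise.

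All the results concern equilibria. They do not establish the accuracy of an activation function under changing input, and they do not cover dynamic inactivation or colored noise. The exact width in Theorem 1(c), and the sharpness of Theorem 2 for $n\ge1$, remain open.

## APPENDIX A. THE ELEMENTARY BOUNDS, EQUATIONS (10) AND (11)

By scaling, take the interval to be $[0,1]$. As a function of $y$, Hoeffding's identity gives $T=\int_0^y(\mu-t)\rho(t)\,dt$. Its maximum is attained at $y=\mu$ and equals $\mathbb E(y-\mu)_+$.

First let $\rho=ae^{ay}/(e^a-1)$. By reflection and continuity, it suffices to treat $a=2b>0$. Put

$$X=b\,\mathcal L(b),\qquad Y=\log\frac{\sinh b}b,\qquad w=\frac a{1-e^{-a}} .$$

Then $a\mu=w-1=b+X$ and $\log w=b-Y$. We have $\mathcal L'(b)=b^{-2}-\sinh^{-2}b\le\min(1/3,\,b^{-2})$ and $Y'=\mathcal L$. Hence

$$X\le b^2/3,\qquad Y\le b^2/6,\qquad \operatorname{Var}=\mathcal L'(b)/4\le1/12 .$$

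For $p=F(y)$, direct substitution and $\coth t\ge1/t$ give

$$\frac{p(1-p)}{\rho(y)}=\frac{2/a}{\coth\frac{ay}2+\coth\frac{a(1-y)}2}\le y(1-y)\le\frac14 .$$

Integrating to find $T$, and maximizing over $y$, gives

$$a^2\,\frac{T}{\rho}=w(1-e^{-ay})-ay\le w-1-\log w=X+Y\le\frac{a^2}8 .$$

This proves (10).

At $y=\mu$, the same formula and $\rho(\mu)=e^{X-Y}$ give

$$\max T=\frac{e^{X-Y}\big(1-e^{-(X+Y)}\big)}{4b^2}.$$

Now $(X-Y)'=b\,\mathcal L'(b)$. For $b\le2$, this yields $X-Y\le b^2/6\le\log(1+b^2/4)$, by concavity of the logarithm and $\log2>2/3$. For $b\ge2$,

$$(X-Y)'\le\frac1b\le\frac{d}{db}\log(1+b^2/4).$$

So $e^{X-Y}\le1+b^2/4$ for all $b$. The inequality $1-e^{-t}\le t/(1+t/2)$ gives

$$1-e^{-(X+Y)}\le\frac{b^2/2}{1+b^2/4}.$$

Therefore $\max T\le1/8$, and (11) holds for truncated exponentials.

For a log-concave $\rho$, we use the crossing argument of Karlin and Novikoff [1963]. Let $\rho_a$ be the truncated exponential with the same mean. Since $\log(\rho/\rho_a)$ is concave, $\rho-\rho_a$ is nonnegative on an interval and nonpositive outside it.

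Given a convex function $k$, let $k_1$ be the affine function that agrees with $k$ at the ends of this interval. The two densities have equal mass and mean, so

$$\int k\,(\rho-\rho_a)=\int(k-k_1)(\rho-\rho_a)\le0 .$$

Taking $k=(y-\mu)_+$ and $k=(y-\mu)^2$ proves (11).
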